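\documentclass[11pt,reqno]{amsart}
\usepackage{amsfonts, amssymb, amsmath, enumerate, fullpage}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{On the tails of the limiting error of the block Gaussian Kaczmarz method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The block Gaussian Kaczmarz method treats an over-determined linear system in $n$ unknowns by repeatedly projecting onto $s$ Gaussian combinations of its equations. On an inconsistent system the error does not vanish, but settles to a limiting distribution. Rebrova and Needell observed that Gaussian sketching removes the spikes that row-block methods show in this regime, and they asked for a rigorous measure of this effect.

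We determine how far the effect goes, for matrices of full column rank and $s<n$. On every inconsistent system, the limiting error exceeds $u$ times its median with probability at most $C/u$, where $C$ is an absolute constant. For every $n\ge s+2$ this is optimal up to the constant: along a family of matrices with growing condition number, the rescaled error converges to a Cauchy vector. More generally, if the ratio of singular values $\sigma_{s+1}/\sigma_{s+j}$ is bounded, then the tail has a uniform power bound with exponent $\max\{(j+1)/2,\,j-1\}$, and this exponent is optimal whenever $n>s+j$.
\end{abstract}

\maketitle

\section{Introduction}
This paper is about the spikes in the error of the block Gaussian Kaczmarz method on systems that have no exact solution. We first recall the method and what is known about its error.

\subsection{Kaczmarz methods for inconsistent systems}
Let $A$ be a real $m\times n$ matrix of full column rank, let $x_*$ minimize $\|Ax-b\|$, and let $e:=b-Ax_*$ be the residual. The sketch-and-project iteration of Gower and Richt\'arik \cite{GR} draws independent $m\times s$ matrices $S_1,S_2,\ldots$ and sets
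\begin{equation}\label{iter}
x_k=x_{k-1}+(S_k^TA)^\dagger S_k^T(b-Ax_{k-1}).
\end{equation}
If $S_k$ selects $s$ rows, this is the randomized (block) Kaczmarz method \cite{SV,NT}. If $S_k$ has independent standard normal entries, it is the \emph{block Gaussian Kaczmarz} (BGK) method. For $e\ne0$ the iterates only reach a neighborhood of $x_*$, whose size is called the convergence horizon \cite{Nee,NT}.

Rebrova and Needell \cite{RN} gave the first bounds on the rate and the horizon of BGK for general $s$. In their experiments BGK was usually slower than the row-block method, but it was more stable. Under spiky noise the row-block error jumped from one iteration to the next, while the BGK error stayed at a steady level \cite[Section 4.5]{RN}. They proved that, for $s$ a fixed fraction of $n$, the noise added by one step is $O(\|e\|/\sigma_{\min}(A))$ except with probability $\exp(-cn)$. They left open the problem of quantifying the reduction in variance \cite[Section 5]{RN}.

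The later results that we know for $s<n$ concern first and second moments. Derezi\'nski and Rebrova \cite{DR} sharpened the rate for consistent systems. Goldshlager, Hu and Lin \cite{GHL} extended that analysis to inconsistent systems with Gaussian data, and improved both the rate and the variance bound of \cite{RN}. Such bounds do not say how often the error is far above its own typical level. For $s>n$ each step forgets the past, and the law and the mean square error of the iterate are known exactly \cite{AAR,EW}.

Power tails are also familiar from the theory of random affine recursions. They can be caused by occasional expansion, as in stochastic gradient descent \cite{GSZ,HM}, or inherited from the additive term \cite{Grey}. That theory describes the far tail of one fixed recursion. We ask for bounds that hold for all matrices at once, and the answer is quite different (Remark~\ref{rem:fixed}).

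\subsection{Notations}
The singular values of $A$ are $\sigma_1\ge\dots\ge\sigma_n>0$. We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. For a set $J$ of coordinates, $v_J$ is the projection of $v$ onto them. The symbol $\chi_k^2$ denotes a chi-squared variable with $k$ degrees of freedom, and several such symbols in one expression are independent. A \emph{standard Cauchy vector} in $\R^\ell$ is $\gamma/|\gamma_0|$, where $(\gamma_0,\gamma)$ is standard normal in $\R^{1+\ell}$. Its density is proportional to $(1+\|v\|^2)^{-(\ell+1)/2}$ and its characteristic function is $\exp(-\|\theta\|)$. The letters $c,C$ denote positive constants, absolute unless stated otherwise. Finally,
$$\phi(t):=\frac t{1+t},\qquad \psi(t):=\min\{t^2,1\}.$$

\subsection{Organization and Contribution}
Section~\ref{sec:results} contains the results. Theorem~\ref{thm:upper} bounds the probability of a spike, with constants independent of the dimensions, the block size and the residual. Its basic case needs no assumption on the spectrum. Theorem~\ref{thm:examples} gives systems on which the error is asymptotically Cauchy or $3/2$-stable, and it shows that the exponents in Theorem~\ref{thm:upper} are optimal for $n>s+j$. Proposition~\ref{prop:rows} shows that row blocks can be far more stable than Gaussian sketches on these systems. The proofs are in Section~\ref{sec:proofs}. Their main ingredient is a closed formula for the density of the minimum norm solution of an under-determined Gaussian system with arbitrary covariance (Lemma~\ref{lem:density}), which we have not seen elsewhere. Section~\ref{sec:concl} lists what remains open.

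\section{The limiting error of block Gaussian Kaczmarz}\label{sec:results}
Let $e\neq0$ and $1\le s<n$. For any $x_0$, the BGK error $x_k-x_*$ converges in distribution to a random vector $y$ whose law does not depend on $x_0$. We call $y$ the \emph{limiting error} and put
$$M:=\text{the median of }\|y\|.$$
Almost surely, $\P(\|y\|>uM)$ equals the long-run fraction of iterations at which the error is more than $u$ times its typical level. These facts are checked in Section~\ref{sec:series}.

\subsection{Main results}

\begin{theorem}[Uniform tail bound]\label{thm:upper}
Let $A$ have full column rank, $e\ne0$ and $1\le s<n$. For every integer $1\le j\le n-s$ and every $u\ge1$,
\begin{equation}\label{upper}
\P\Big(\|y\|>u\,\frac{\sigma_{s+1}}{\sigma_{s+j}}\,M\Big)\le \frac{C_j}{u^{\alpha_j}},
\qquad \alpha_j:=\max\Big\{\frac{j+1}2,\ j-1\Big\},
\end{equation}
where $C_j$ depends only on $j$. In particular, $\P(\|y\|>uM)\le C_1/u$ on every such system.
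\end{theorem}

\begin{remark}[Variance]
The exponents are $1,\frac32,2,3,4,\ldots$. Taking $j=6$ gives
$$\Var\|y\|^2\le C(\sigma_{s+1}/\sigma_{s+6})^4M^4\qquad(n\ge s+6).$$
So the relative variance of the squared error can be large only if the spectrum drops sharply within a few indices after $s$. A large condition number alone is not enough.
\end{remark}

We now show what such a drop does. Fix $s,j\ge1$ and $m>n>s+j$, an $m\times n$ matrix $\Theta$ with orthonormal columns, and a unit vector $e$ orthogonal to these columns. Consider the systems with residual $e$ and matrix
\begin{equation}\label{family}
A_\kappa:=\Theta\,\diag(\underbrace{1,\ldots,1}_{s+j},\kappa^{-1},\ldots,\kappa^{-1}),\qquad\kappa>1 .
\end{equation}
They have condition number $\kappa$ and $\sigma_{s+1}=\sigma_{s+j}$. Put $J:=\{s+j+1,\ldots,n\}$.

\begin{theorem}[Heavy-tailed examples]\label{thm:examples}
For the systems \eqref{family} the following hold as $\kappa\to\infty$, with $n,s,j$ fixed.
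\begin{enumerate}[(a)]
\item If $j=1$, then $\dfrac{2\log\kappa}{\kappa}\,y$ converges in distribution to a standard Cauchy vector in $\R^J$.
\item If $j=2$, then $\kappa^{-1/3}y$ converges in distribution to a vector with characteristic function $\exp(-c\|\theta_J\|^{3/2})$, where $c=c(s)>0$.
\item If $j\ge2$, then $\P(\|y\|>c\kappa)\ge c\kappa^{1-j}$ for large $\kappa$, where $c=c(n)>0$. Moreover, $M=O(1)$ if $j\ge4$, and $M=O(\kappa^\delta)$ for every $\delta>0$ if $j=3$.
\end{enumerate}
\end{theorem}

\begin{corollary}[Optimality]\label{cor:sharp}
Let $m>n\ge s+2$ and $u\ge1$. With the supremum taken over inconsistent $m\times n$ systems of full column rank,
$$\frac1{2u}\le\sup_{A,b}\ \P(\|y\|>uM)\le\frac{C_1}u .$$
If $n>s+j$, the exponent $\alpha_j$ in \eqref{upper} cannot be increased, even if $\sigma_{s+1}=\sigma_{s+j}$ and the constant may depend on $m$, $n$ and $s$.
\end{corollary}

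\begin{remark}[Dimension does not help]\label{rem:fixed}
For a fixed matrix, $\|y\|$ has finite moments of all orders below $n-s+1$. This follows from Minkowski's inequality applied to the series \eqref{series} below. Together with the $\exp(-cn)$ estimate of \cite{RN}, it suggests that spikes become rare when $n-s$ is large. By Corollary~\ref{cor:sharp}, no such statement holds uniformly in $A$. There is no conflict with \cite{RN}, whose estimate controls the noise at the scale $\|e\|/\sigma_n=\kappa$. In Theorem~\ref{thm:examples}(b), for instance, the typical error has order $\kappa^{1/3}$, while by (c) the root mean square error is at least $c\kappa^{1/2}$.
\end{remark}

\subsection{Remarks on row sampling}
Theorem~\ref{thm:upper} fails for row sampling. Take two unknowns $t_1,t_2$ and seven equations: $t_2=0$, $t_1=1$, $t_1=-1$, and four copies of $t_1=0$. The limiting error of the randomized Kaczmarz method is $0$ with probability $2/3$ and has norm $1$ otherwise. So Gaussian sketching does give a guarantee that row sampling lacks.

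On the systems \eqref{family} the comparison is reversed. \emph{Volume sampling} selects a set $I$ of $s$ rows with probability proportional to $\det(A_IA_I^T)$, where $A_I$ is the corresponding submatrix. See \cite{XXZ} for its use in block Kaczmarz. For $s=1$ it is the rule of \cite{SV}.

\begin{proposition}\label{prop:rows}
Suppose that any $s$ rows of the matrix formed by the first $s+j$ columns of $\Theta$ are linearly independent. Then block Kaczmarz with volume sampling and block size $s$, applied to \eqref{family}, satisfies $\limsup_k\E\|x_k-x_*\|^2\le C(\Theta)$ for all $\kappa>1$.
\end{proposition}

The assumption holds for almost every $\Theta$. For $j=1$, replacing these row blocks by Gaussian sketches of the same size thus raises the typical error from $O(1)$ to order $\kappa/\log\kappa$.

\section{Proofs of Main Results}\label{sec:proofs}
We use three standard facts.
\begin{enumerate}[(F1)]
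\item A nonzero centered Gaussian vector $\gamma$ satisfies $\P(\|\gamma\|^2\le t\E\|\gamma\|^2)\le\sqrt{3t}$. Indeed, the variable $\exp(-\|\gamma\|^2/(2t\E\|\gamma\|^2))$ has mean at most $\sqrt t$. For $t=1/50$ the bound is below $1/4$. In particular, $\E\|\gamma\|\ge c(\E\|\gamma\|^2)^{1/2}$.
\item If $W$ is an $s\times s$ standard Wishart matrix with $r\ge s$ degrees of freedom and $v$ is fixed, then $v^TW^{-1}v$ has the law of $\|v\|^2/\chi^2_{r-s+1}$. The eigenvalues of $W$ have joint density proportional to $\prod_i\lambda_i^{(r-s-1)/2}\exp(-\lambda_i/2)\prod_{i<l}|\lambda_i-\lambda_l|$ \cite[Section 3.2]{Mui}.
\item Let $v_k$ be independent symmetric random vectors with almost surely convergent sum $v$, and let $U>0$. Truncation and Chebyshev's inequality give
\begin{equation}\label{trunc}
\P(\|v\|>U)\le\sum_k\E\psi(\|v_k\|/U).
\end{equation}
By L\'evy's inequalities, each of $\sup_k\|v_k\|$ and $\sup_k\|v_1+\dots+v_k\|$ exceeds $U$ with probability at most $2\P(\|v\|>U)$. By Kahane's contraction principle, so does $\|\sum_kt_kv_k\|$ for finite sums and fixed $t_k\in[-1,1]$ \cite[Proposition 2.3, Theorem 4.4]{LT}.
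\end{enumerate}

\subsection{The error as a random series}\label{sec:series}
By scaling, assume $\|e\|=1$. We work in the basis of right singular vectors and put $d_i:=\sigma_i^2$, $D:=\diag(d_1,\ldots,d_n)$. The matrix $X_k:=S_k^TA$ has independent $N(0,D)$ rows. The vector $g_k:=S_k^Te$ is standard normal and, as noted in \cite{RN}, independent of $X_k$ because $A^Te=0$. Put
$$P_k:=X_k^\dagger X_k,\qquad Q_k:=\Id-P_k,\qquad \xi_k:=X_k^\dagger g_k,\qquad L_k:=Q_1\cdots Q_k,\quad L_0:=\Id .$$
The letters $X,g,P,Q,\xi$ denote a further independent copy. Changing the signs of columns preserves the law of $X$. Hence the law of $\xi$ is invariant under sign changes of coordinates, and $\E P=\diag(p_1,\ldots,p_n)$ with all $p_i>0$.

Iteration \eqref{iter} reads $x_k-x_*=Q_k(x_{k-1}-x_*)+\xi_k$. Reversing the order of the sketches shows that $x_k-x_*$ has the law of
\begin{equation}\label{finite}
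L_k(x_0-x_*)+\sum_{i=1}^kL_{i-1}\xi_i .
\end{equation}
We have $\E\|L_k\|_F^2\le n(1-\min_ip_i)^k$. By (F2), $\|\xi\|^2=g^T(XX^T)^{-1}g$ is bounded by a variable distributed as $d_n^{-1}\chi_s^2/\chi^2_{n-s+1}$, so $\E\|\xi\|<\infty$. Thus \eqref{finite} converges almost surely and in $L^1$ to
\begin{equation}\label{series}
y=\sum_{k\ge1}L_{k-1}\xi_k .
\end{equation}
Given all the matrices $X_k$, the terms of \eqref{series} are independent centered Gaussian vectors. So (F1) and (F3) apply conditionally, and the distribution function of $\|y\|$ is continuous and strictly increasing on $[0,\infty)$. The stationary version of the recursion is a function of an i.i.d.\ sequence, and its distance from any other trajectory driven by the same sketches tends to zero. The ergodic theorem then gives the statement on long-run fractions in Section~\ref{sec:results}.

For $U>0$ define the finite, nonincreasing functions
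$$N(U):=\sum_{k\ge0}\P(\|L_k\xi\|>U),\qquad \Lambda(U):=\sum_{k\ge0}\E\psi(\|L_k\xi\|/U)=\frac1{U^2}\int_0^U2tN(t)\,dt .$$
Note that $N\le\Lambda$. The first lemma adapts the stopping argument of Hoffmann-J{\o}rgensen \cite{HJ} to \eqref{series}.

\begin{lemma}\label{lem:series}
For all $U>0$:
\begin{enumerate}[(a)]
\item $N(U)/(2+2N(U))\le\P(\|y\|>U)\le\Lambda(U)$;
\item $\P(\|y\|>3U)\le2\P(\|y\|>U)^2+N(U)$;
\item $\Lambda(10M)\le16$ and $\P(\|\xi\|<10M)\ge1/8$;
\item if $p_i\le p$ for all $i$ in a set $J$, then $N(U)\ge\P(\|\xi_J\|>4U)/(12p)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may \emph{restart} the series at a stopping time $k_0$. On $\{k_0<\infty\}$, the terms after the $k_0$-th are the images under $L_{k_0}$ of the terms of an independent copy of the series, and $\|L_{k_0}\|\le1$.

(a) The upper bound is \eqref{trunc}. Let $q$ be the probability that some term has norm above $U$. Restarting at the first such term gives $N(U)\le q(1+N(U))$, and $q\le2\P(\|y\|>U)$ by (F3).

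(b) Let $k_0$ be the first time a partial sum has norm above $U$. By (F3), $\P(k_0<\infty)\le2\P(\|y\|>U)$. Suppose that $\|y\|>3U$ and that no term has norm above $U$. Then $k_0<\infty$ and the partial sum at $k_0$ has norm at most $2U$. So the restarted copy of $y$ has norm above $U$.

(c) Let $U=10M$ and $T:=\E(\|y\|^2\mid X_1,X_2,\ldots)$. By (F1),
$$\tfrac12=\P(\|y\|\le M)\le\P(T\le U^2/2)+\P(\|y\|^2\le T/50)\le\P(T\le U^2/2)+\tfrac14 .$$
The sum $\widetilde\Lambda:=\sum_k\psi(\|L_{k-1}\xi_k\|/U)$ has conditional mean at most $T/U^2$. Markov's inequality gives $\P(\widetilde\Lambda<1)\ge\frac14\cdot\frac12$, and on this event $\|\xi_1\|<U$. Now restart at the first time a partial sum of $\widetilde\Lambda$ reaches $1$. That partial sum is at most $2$, so $\Lambda(U)\le2+\frac78\Lambda(U)$.

(d) Let $v$ be a fixed vector supported on $J$ and $0\le k\le1/(2p)$. Then $\|\E L_kv\|=\|(\Id-\E P)^kv\|\ge\|v\|/2$. Since $\|L_kv\|\le\|v\|$, we get $\P(\|L_kv\|\ge\|v\|/4)\ge1/3$. The vector $\xi_J$ is the average of $\xi$ and its reflection in the coordinates outside $J$. Hence
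$$\P(\|L_k\xi\|>U)\ge\tfrac12\P(\|L_k\xi_J\|>U)\ge\tfrac16\P(\|\xi_J\|>4U).$$
There are at least $1/(2p)$ such values of $k$.
\end{proof}

\subsection{The law of one noise term}
For $z>0$ and a unit vector $\omega\in\R^n$, put
$$C_z:=\diag\bigg(\sqrt{\frac{d_i}{1+zd_i}}\bigg),\qquad \rho_\omega(z):=\frac{\sqrt z}{\|C_z\omega\|},\qquad H(z):=z^{(s+1)/2}\prod_{i=1}^n(1+zd_i)^{-1/2}.$$
The point $\rho_\omega(z)C_z\omega$ has squared norm $z$. The derivative of $\log\rho_\omega^2$ with respect to $\log z$ is $1$ plus a weighted average of the numbers $\phi(zd_i)$, so
\begin{equation}\label{speed}
\frac12\le\frac{d\log\rho_\omega}{d\log z}\le1 .
\end{equation}
The next lemma splits the law of $\xi$ along the curves $z\mapsto\rho_\omega(z)C_z\omega$.

\begin{lemma}\label{lem:density}
Let $\mathcal E_i$ be the elementary symmetric polynomial of degree $s-1$ in the variables $d_l$, $l\ne i$. The vector $\xi$ has density
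\begin{equation}\label{density}
f(x)\ \propto\ \frac{\sum_i\mathcal E_i\,x_i^2\,(1+d_i\|x\|^2)}{(x^TD^{-1}x+\|x\|^4)^{(n-s+2)/2}\,(1+x^TDx)^{(s+1)/2}} .
\end{equation}
Consequently, there is a finite measure $\nu$ on the unit sphere, invariant under sign changes of coordinates, such that for all measurable $\Psi\ge0$,
\begin{equation}\label{curves}
\E\Psi(\xi)=\int\!\!\int_0^\infty\Psi\big(\rho_\omega(z)C_z\omega\big)\,\frac{H(z)}{\rho_\omega(z)}\,\frac{dz}z\,d\nu(\omega).
\end{equation}
\end{lemma}

\begin{proof}
Let $W=XX^T$ and substitute $g=Ww$, so that $\xi=X^Tw$. Then
$$\E\Psi(\xi)\propto\int_{\R^s}\E\big[\Psi(X^Tw)\exp(-\tfrac12\|Ww\|^2)\det W\big]\,dw .$$
The law of $X$ is invariant under orthogonal maps on the left, so the integrand depends only on $t=\|w\|$. Take $w=(t,0,\ldots,0)$. Then $x:=X^Tw$ is $t$ times the first row of $X$ and has law $N(0,t^2D)$. Let $Y$ consist of the other $s-1$ rows, and put $z=\|x\|^2$ and $\Pi=\Id-xx^T/z$. We have
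$$\|Ww\|^2=z^2t^{-2}+\|Yx\|^2,\qquad \det W=zt^{-2}\det(Y\Pi Y^T).$$
Therefore
\begin{equation}\label{twofactors}
f(x)\propto z\int_0^\infty t^{s-n-3}\exp\Big(-\frac{x^TD^{-1}x+z^2}{2t^2}\Big)dt\ \cdot\ \E\big[\exp(-\tfrac12\|Yx\|^2)\det(Y\Pi Y^T)\big].
\end{equation}
The integral is proportional to $(x^TD^{-1}x+z^2)^{-(n-s+2)/2}$. The weight $\exp(-\frac12\|Yx\|^2)$ has mean $(1+x^TDx)^{-(s-1)/2}$, and it changes the covariance of the rows of $Y$ to $\widetilde D=(D^{-1}+xx^T)^{-1}$. By the Cauchy--Binet formula, the mean of $\det(Y\Pi Y^T)$ under the new law is $(s-1)!$ times the coefficient of $\lambda^{s-1}$ in
\begin{align*}
\det(\Id+\lambda\widetilde D\Pi)&=\det\widetilde D\cdot\det\big(D^{-1}+\lambda\Id+(1-\lambda/z)xx^T\big)\\
&=\frac{\prod_l(1+\lambda d_l)}{1+x^TDx}\Big(1+\frac{z-\lambda}z\sum_i\frac{d_ix_i^2}{1+\lambda d_i}\Big)
=\frac{\sum_ix_i^2(1+zd_i)\prod_{l\ne i}(1+\lambda d_l)}{z(1+x^TDx)} .
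\end{align*}
The last step uses $1=\sum_ix_i^2/z$. Substituting in \eqref{twofactors} gives \eqref{density}.

For $v=C_z^{-1}x$ we have $\|v\|^2=x^TD^{-1}x+z^2$ and $v^TDv=z(1+x^TDx)$. Hence
$$f(x)\propto z^{(s+1)/2}K(C_z^{-1}x),\qquad K(v):=\frac{\sum_i\mathcal E_id_iv_i^2}{\|v\|^{n-s+2}(v^TDv)^{(s+1)/2}} .$$
The function $K$ is even in each coordinate, homogeneous of degree $-(n+1)$, and does not involve $z$. In polar coordinates $x=\sqrt z\,\theta$, the law of $\xi$ is thus proportional to $z^{s/2}K(C_z^{-1}\theta)\,d\theta\,dz/z$. For fixed $z$ substitute $\theta=C_z\omega/\|C_z\omega\|$, so that $d\theta=\det C_z\,\|C_z\omega\|^{-n}d\omega$. We obtain
$$z^{s/2}\det C_z\,\|C_z\omega\|\,K(\omega)\,d\omega\,\frac{dz}z ,$$
which is \eqref{curves} with $d\nu\propto K(\omega)\,d\omega$.
\end{proof}

The behavior of $H$ is governed by the effective dimension $F(z):=\sum_i\phi(zd_i)$, which also underlies the rate estimates of \cite{DR}. It increases from $0$ to $n$, and
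\begin{equation}\label{logder}
\frac{d\log H}{d\log z}=\frac{s+1-F(z)}2,\qquad \dot F(z):=\frac{dF}{d\log z}=\sum_i\frac{zd_i}{(1+zd_i)^2}.
\end{equation}
For $1\le j\le n-s$ define $z_j$ by $F(z_j)=s+j-\frac12$.

\begin{lemma}\label{lem:F}
\begin{enumerate}[(a)]
\item Let $r=r(z)$ be the number of indices with $zd_i>1$. Then
$$|F(z)-r|<\sum_{i\le r}\frac1{zd_i}+\sum_{i>r}zd_i\le4\dot F(z).$$
\item $z_j\le\exp(8j)\,(d_{s+1}/d_{s+j})\,z_1$.
\item If $z_j\le z\le z'$, then $H(z')\le2(z'/z)^{-(j-1)/2}H(z)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Use $\min\{\phi(t),1-\phi(t)\}<\min\{t,1/t\}\le4t/(1+t)^2$.

(b) Measure subsets of $[z_1,z_j]$ by $dz/z$. The set where $\dot F>1/8$ has measure at most $8(j-1)$. At any other point (a) gives $s<r(z)<s+j$, that is, $1/d_{s+1}<z\le1/d_{s+j}$.

(c) The numbers $F$ and $\dot F$ are the mean and variance of a sum of independent Bernoulli variables. An integer-valued variable whose mean is at distance $t\le1/2$ from the integers has variance at least $t(1-t)\ge t/2$. So $s+j-F\le2\dot F$ while $s+j-\frac12\le F\le s+j$, and therefore $\int_{z_j}^\infty(s+j-F)_+\,dz/z\le1$. Now integrate \eqref{logder} and use $\exp(1/2)<2$.
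\end{proof}

We can now compare large and moderate jumps. The bound is relative, so it can be summed over the iterations without any estimate on the number of iterations that matter.

\begin{proposition}\label{prop:onestep}
Let $L$ be a fixed $n\times n$ matrix with $\|L\|\le1$, let $U\ge\sqrt{2z_j}$ and $u\ge1$. Then
$$\P(\|L\xi\|>uU)\le8u^{-\alpha_j}\E\psi(\|L\xi\|/U).$$
\end{proposition}

\begin{proof}
We first obtain the exponent $(j+1)/2$. Fix $\omega$ and use $\rho=\rho_\omega(z)$ as the variable in \eqref{curves}. By \eqref{speed}, the inner integral is then taken against $H(z(\rho))\,a(\rho)\,\rho^{-2}d\rho$ with $1\le a(\rho)\le2$, and $z(u\rho)\ge uz(\rho)$. Neither $z(\rho)$ nor $a(\rho)$ depends on the signs of the coordinates of $\omega$. Let $\widetilde\omega$ be $\omega$ with independent random signs, and put
$$q(\rho,U):=\P\big(\rho\|LC_{z(\rho)}\widetilde\omega\|>U\big).$$
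The entries of $C_z$ decrease in $z$, so the contraction principle gives $q(u\rho,uU)\le2q(\rho,U)$. If $q(\rho,U)>0$, then $z(\rho)>U^2\ge z_j$ because $\|L\|\le1$. In that case $H(z(u\rho))\le2u^{-(j-1)/2}H(z(\rho))$ by Lemma~\ref{lem:F}(c). Substituting $u\rho$ for $\rho$ on the left, we find
$$\int_0^\infty q(\rho,uU)H(z(\rho))a(\rho)\frac{d\rho}{\rho^2}\le8u^{-(j+1)/2}\int_0^\infty q(\rho,U)H(z(\rho))a(\rho)\frac{d\rho}{\rho^2}.$$
Integration against $\nu$ gives $\P(\|L\xi\|>uU)\le8u^{-(j+1)/2}\P(\|L\xi\|>U)$. This settles $j\le3$.

Let $j\ge4$. By \eqref{curves} and sign invariance, $\E[\|L\xi\|^2;\ \|\xi\|^2\in I]=\int_Iw(z)\,dz/z$ for every interval $I$, where
$$w(z):=H(z)\int\rho_\omega(z)\sum_i(L^TL)_{ii}\frac{d_i\omega_i^2}{1+zd_i}\,d\nu(\omega).$$
By \eqref{speed} and Lemma~\ref{lem:F}(c), $w(z')\le2(z'/z)^{-(j-3)/2}w(z)$ for $z_j\le z\le z'$. Average this over $z\in[U^2/2,U^2]$ with respect to $dz/z$. For $z'\ge U^2$ we get
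$$w(z')\le\frac2{\log2}\Big(\frac{z'}{U^2}\Big)^{-(j-3)/2}U^2\,\E\psi(\|L\xi\|/U).$$
Since $\|L\xi\|>uU$ forces $\|\xi\|>uU$, Markov's inequality yields
$$\P(\|L\xi\|>uU)\le\frac1{u^2U^2}\int_{u^2U^2}^\infty w(z')\frac{dz'}{z'}\le\frac{4\,u^{1-j}}{(j-3)\log2}\E\psi(\|L\xi\|/U).\qedhere$$
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}, tail bound in terms of the median}
Proposition~\ref{prop:onestep} applies only above a threshold, so we must show that $M\ge c\sqrt{z_1}$. The difficult case is a spectral gap exactly at $s$. There a typical noise term is much smaller than $\sqrt{z_1}$, and the error is built from rare jumps that decay slowly.

For $s\le r<n$ and $J=\{r+1,\ldots,n\}$, split the columns as $X=[X_0,X_J]$ and put $W_0:=X_0X_0^T$, $B:=X_J^TW_0^{-1}X_J$. The identity $X_J^T(XX^T)^{-1}=(\Id+B)^{-1}X_J^TW_0^{-1}$ gives
\begin{equation}\label{block}
P_{JJ}=(\Id+B)^{-1}B,\qquad\xi_J=(\Id+B)^{-1}X_J^TW_0^{-1}g .
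\end{equation}

\begin{lemma}\label{lem:gap}
Let $J=\{s+1,\ldots,n\}$, $\eta:=\sum_{i\le s}1/d_i$ and $\tau:=\sum_{i>s}d_i$. Then $p_i\le2\sqrt{\eta\tau}$ for $i\in J$. There is an absolute constant $c_0>0$ such that
$$\P\big(\|\xi_J\|>c_0t\sqrt\tau\big)\ge c_0\sqrt{\eta/t}\qquad\text{whenever }\eta\le t\le1/\tau .$$
\end{lemma}

\begin{proof}
Write $X_0=GD_0^{1/2}$, where $G$ is a standard Gaussian $s\times s$ matrix and $D_0=\diag(d_1,\ldots,d_s)$. Put $v:=G^{-1}g$ and $R:=(\Id+vv^T)^{1/2}$. The pair $(G,v)$ has density proportional to $|\det G|\exp(-\frac12\|GR\|_F^2)$. Hence $v$ is a standard Cauchy vector, $\widetilde G:=GR$ is independent of $v$, and $\widetilde G^T\widetilde G$ is standard Wishart with $s+1$ degrees of freedom. In particular,
$$Z_0:=g^TW_0^{-1}g=v^TD_0^{-1}v\quad\text{has the law of}\quad\gamma^TD_0^{-1}\gamma/\gamma_0^2 .$$
For $i\in J$ the entry $B_{ii}$ has the law of $d_iZ_0$. By \eqref{block} and two applications of Jensen's inequality,
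$$p_i\le\E\phi(B_{ii})\le\E\phi(\tau\eta/\gamma_0^2)\le\sqrt{\pi\tau\eta/2}.$$

By (F1) and Markov's inequality, $\eta/50\le\gamma^TD_0^{-1}\gamma\le4\eta$ with probability at least $1/2$. Integrating over $\gamma_0$ and using $t\ge\eta$, we get $\P(t\le Z_0\le2t)\ge c\sqrt{\eta/t}$. Condition on a value of $v$ with $t\le Z_0\le 2t$. We have
$$W_0^{-1}g=\widetilde G^{-T}RD_0^{-1}v,\qquad\tr W_0^{-1}=\|\widetilde G^{-T}RD_0^{-1/2}\|_F^2,$$
where $\|RD_0^{-1}v\|\ge Z_0\ge t$ and $\|RD_0^{-1/2}\|_F^2=\eta+Z_0\le3t$. By (F2), $\|\widetilde G^{-T}w\|$ has the law of $\|w\|/\chi_2$ for fixed $w$. With an independent standard normal vector $\gamma'$, (F1) therefore gives
$$\E(\tr W_0^{-1})^{1/2}\le C\E\|\widetilde G^{-T}RD_0^{-1/2}\gamma'\|\le C\sqrt{3t}\,\E\chi_2^{-1}\le C'\sqrt t .$$
So $\|W_0^{-1}g\|\ge ct$ and $\tr W_0^{-1}\le Ct$ with conditional probability at least $1/2$.

Finally, condition on such $G$ and $g$. The vector $X_J^TW_0^{-1}g$ is Gaussian with mean squared norm $\tau\|W_0^{-1}g\|^2$, and $\E\tr B=\tau\tr W_0^{-1}\le C$. By (F1), Markov's inequality and \eqref{block}, $\|\xi_J\|>ct\sqrt\tau$ with conditional probability at least $1/2$.
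\end{proof}

\begin{proposition}\label{prop:median}
There is an absolute constant $c>0$ such that $M\ge c\sqrt{z_1}$.
\end{proposition}

\begin{proof}
Fix an absolute constant $0<\delta\le1/16$ with $c_0/(24\sqrt\delta)>16$. Let $U=10M$ and $z_*=z_1\exp(-2/\delta)$. It suffices to prove $U\ge c\sqrt{z_*}$.

Suppose first that $F(z_*)\le s-\frac32$. By \eqref{speed} and \eqref{logder}, the derivative of $\log(H/\rho_\omega)$ with respect to $\log z$ is at least $1/4$ on $(0,z_*]$. Then \eqref{curves} gives $\P(\|\xi\|^2\le tz_*)\le t^{1/4}$ for $t\le1$. Lemma~\ref{lem:series}(c) implies $U^2\ge8^{-4}z_*$.

Otherwise $F$ increases by less than $2$ on $[z_*,z_1]$, so $\dot F(z)\le\delta$ at some point $z$ of this interval. By Lemma~\ref{lem:F}(a), the number $r=r(z)$ equals $s-1$ or $s$, and
$$\sum_{i\le r}1/d_i\le4\delta z,\qquad\sum_{i>r}d_i\le4\delta/z\le1/z .$$

Let $r=s-1$. Choose a unit vector $w\in\R^s$ orthogonal to the first $s-1$ columns of $X$, as a function of these columns. Then $\E\|X^Tw\|^2\le1/z$. Since $X\xi=g$, we have $|\langle w,g\rangle|\le\|X^Tw\|\,\|\xi\|$. Hence
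$$1/8\le\P(\|\xi\|<U)\le U\E\|X^Tw\|\le U/\sqrt z .$$

Let $r=s$. Then $\eta\tau\le16\delta^2\le\delta$, so Lemma~\ref{lem:gap} applies with $t=\delta/\tau$. If $4U\le c_0t\sqrt\tau$, then parts (c) and (d) of Lemma~\ref{lem:series} give
$$16\ge N(U)\ge\frac{c_0\sqrt{\eta\tau/\delta}}{24\sqrt{\eta\tau}},$$
contrary to the choice of $\delta$. Thus $4U>c_0\delta/\sqrt\tau\ge c_0\delta\sqrt z$.
\end{proof}

{\bfseries Proof of Theorem~\ref{thm:upper}.}
Let $U:=\max\{10M,\sqrt{2z_j}\}$. By Proposition~\ref{prop:median} and Lemma~\ref{lem:F}(b),
\begin{equation}\label{Ubound}
U\le C\exp(4j)\,\frac{\sigma_{s+1}}{\sigma_{s+j}}\,M .
\end{equation}
Apply Proposition~\ref{prop:onestep} conditionally on $L_k$ and sum over $k$. Since $\Lambda(U)\le16$, we obtain $N(uU)\le128u^{-\alpha_j}$ for $u\ge1$. As $\alpha_j\ge1$, Lemma~\ref{lem:series}(a) gives
$$\P(\|y\|>uU)\le\Lambda(uU)=\frac{\Lambda(U)}{u^2}+\frac1{u^2}\int_1^u2tN(tU)\,dt\le\frac{272}u .$$
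By Lemma~\ref{lem:series}(b), a bound $\P(\|y\|>uU)\le Cu^{-\beta}$ for $u\ge1$ implies one with exponent $\min\{2\beta,\alpha_j\}$ and a constant depending only on $C$, $\beta$ and $j$. After $\lceil\log_2\alpha_j\rceil$ such steps the exponent is $\alpha_j$. Together with \eqref{Ubound}, this proves Theorem~\ref{thm:upper}. \qed

\subsection{Proof of Theorem~\ref{thm:examples}, stable limits}
In this subsection constants may depend on $n$, and $\eps:=1/\kappa$ is small. Put $r=s+j$, $\ell=n-r$ and $\alpha=(j+1)/2$. Now $X_0$ is standard Gaussian, and $X_J=\eps\Gamma$ with $\Gamma$ standard Gaussian. By \eqref{block},
\begin{equation}\label{zeta}
\xi_J=\eps(\Id-P_{JJ})\zeta,\qquad\|\xi_J\|\le\eps\|\zeta\|,\qquad\text{where }\zeta:=\Gamma^TW_0^{-1}g .
\end{equation}
The law of $\zeta$ does not depend on $\eps$. By symmetry, the numbers $p_i$, $i\in J$, have a common value $p$. Since $p\to0$ and $\sum_ip_i=s$, we may assume $p=\min_ip_i$.

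\begin{lemma}\label{lem:zeta}
We have $\P(\|\zeta\|>t)\le Ct^{-\alpha}$ for $t>0$. If $j\le2$, then $\E\psi(t\|\zeta\|)\le Ct^\alpha$ for $t>0$, and
$$\E(1-\cos\langle\theta,\zeta\rangle)\sim c_{s,j}\|\theta\|^\alpha\quad\text{as }\theta\to0,\qquad\text{with }c_{s,1}=s/2\text{ and }c_{s,2}>0 .$$
\end{lemma}

\begin{proof}
Regress the first row of $X_0$ on the other rows. The squared residual is $\chi^2_{j+1}$, and it is independent of the coefficient vector $w\in\R^{s-1}$. The first column of $W_0^{-1}$ is $(1,-w)$ divided by this squared residual. By (F2), $\|w\|^2$ has the law of $\chi^2_{s-1}/\chi^2_{j+2}$. So $1+\|w\|^2=1/\beta$, where $\beta$ has the Beta$(\frac{j+2}2,\frac{s-1}2)$ law, and $\beta=1$ if $s=1$. By rotation invariance, $\zeta$ has the law of
$$\chi_s\,\beta^{-1/2}\gamma/\chi^2_{j+1},$$
where $\gamma$ is standard normal in $\R^\ell$ and the factors are independent. The numerator has a finite moment of order $\alpha$. The denominator has density $t^{\alpha-1}\exp(-t/2)/I_\alpha$, where $I_\alpha$ is the normalizing constant and $I_1=2$. This gives the tail bound, and the bound on $\E\psi$ follows by integration when $\alpha<2$. For real $v$,
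$$\E\Big(1-\cos\frac v{\chi^2_{j+1}}\Big)=\frac{|v|^\alpha}{I_\alpha}\int_0^\infty\frac{1-\cos t}{t^{1+\alpha}}\exp\Big(-\frac{|v|}{2t}\Big)dt .$$
Take $v=\|\theta\|\chi_s\beta^{-1/2}\gamma_1$ and use monotone convergence. For $j=1$ the integral tends to $\pi/2$. The moment formulas for chi and beta variables give $\E\chi_s\,\E\beta^{-1/2}=s\sqrt{2/\pi}$, and $\E|\gamma_1|=\sqrt{2/\pi}$. Thus $c_{s,1}=\frac12\cdot\frac\pi2\cdot\frac{2s}\pi$.
\end{proof}

\begin{lemma}\label{lem:p}
We have $p\sim s\eps^2\log(1/\eps)$ if $j=1$, and $p\sim s\eps^2/(j-1)$ if $j\ge2$. If $j\le2$, then $\E\|P_{JJ}\|_F^2=o(p)$.
\end{lemma}

\begin{proof}
Each $B_{ii}$ has the law of $\eps^2\chi_s^2/\chi^2_{j+1}$, and $\ell p=\E\tr P_{JJ}$. For $j\ge2$ the first claim follows from \eqref{block} by monotone convergence. Let $j\le2$. Then $\P(\tr B>t)\le C(\eps^2/t)^\alpha$, so $\E\psi(\tr B)\le C\eps^{j+1}$. Both $\tr P_{JJ}$ and $\sum_i\phi(B_{ii})$ lie between $\phi(\tr B)$ and $\min\{\tr B,\ell\}$, so they differ by at most $\ell\psi(\tr B)$. For $j=1$ we have $\P(\chi_s^2/\chi_2^2>t)=1-(1+1/t)^{-s/2}\sim s/(2t)$ as $t\to\infty$. Hence
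$$p=\int_0^\infty\frac{\eps^2\,\P(\chi_s^2/\chi_2^2>t)}{(1+\eps^2t)^2}\,dt+O(\eps^2)\sim s\eps^2\log(1/\eps).$$
The last claim follows from $\|P_{JJ}\|_F^2\le\ell\psi(\tr B)$.
\end{proof}

Let $\Pi_J$ be the coordinate projection onto $J$. The next lemma says that, for $j\le2$, the product $L_k$ acts on $\R^J$ almost as the scalar $(1-p)^k$.

\begin{lemma}\label{lem:products}
For a fixed vector $v$ supported outside $J$, we have $\sum_k\E\|L_kv\|^2\le C\|v\|^2$. If $j\le2$ and $E_k:=L_k\Pi_J-(1-p)^k\Pi_J$, then $p\sum_k\E\|E_k\|^\alpha\to0$.
\end{lemma}

\begin{proof}
The matrix $\Sigma:=\sum_{k\ge0}\E L_k^TL_k$ satisfies $\Sigma-\E Q\Sigma Q=\Id$. By invariance under $O(r)\times O(\ell)$, it has the form $h_0(\Id-\Pi_J)+h\Pi_J$. Taking the trace gives $h_0(s-\ell p)+h\ell p=n$. So $h_0\le C$, which is the first claim.

Taking the trace over $J$ only gives
$$h\big(2\ell p-\E\|P_{JJ}\|_F^2\big)=\ell+h_0\E\|(\Id-\Pi_J)P\Pi_J\|_F^2\le\ell+h_0\ell p .$$
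By Lemma~\ref{lem:p}, $ph\le\frac12+o(1)$. Since $\E E_k=0$,
$$p\sum_k\E\|E_k\|_F^2=\ell p\Big(h-\frac1{2p-p^2}\Big)\longrightarrow0 .$$
By H\"older's inequality, $p\sum_{k\le t/p}\E\|E_k\|^\alpha\to0$ for each fixed $t$. Also $\E\|E_k\|_F^2\le\ell(1-p)^k$, so the remaining terms contribute at most $C\exp(-t/2)$. Let $t\to\infty$.
\end{proof}

{\bfseries Proof of Theorem~\ref{thm:examples}.}
Split \eqref{series} as $y=y^{(1)}+y^{(2)}+y^{(3)}$, where
$$y^{(1)}=\sum_{k\ge1}L_{k-1}(\Id-\Pi_J)\xi_k,\qquad y^{(2)}=\sum_{k\ge1}E_{k-1}\xi_k,\qquad y^{(3)}=\sum_{k\ge1}(1-p)^{k-1}\Pi_J\xi_k .$$
By Lemma~\ref{lem:products}, $\E\|y^{(1)}\|^2\le C\E\|\xi\|^2$. We have $\|\xi\|^2\le Z_0:=g^TW_0^{-1}g$, which has the law of $\chi_s^2/\chi^2_{j+1}$. Thus $\E\|y^{(1)}\|^2\le C$ for $j\ge2$. For $j=1$ we also use $\|\xi\|^2\le\eps^{-2}Z_1$, where $Z_1$ has the law of $\chi^2_s/\chi^2_{n-s+1}$ and $n-s+1\ge3$. H\"older's inequality gives
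$$\E\|y^{(1)}\|^2\le C\eps^{-1}\E\sqrt{Z_0Z_1}\le C\eps^{-1}(\E Z_0^{5/6})^{3/5}(\E Z_1^{5/4})^{2/5}\le C'\eps^{-1}.$$

(a), (b). Let $a=1/(2\eps\log(1/\eps))$ if $j=1$, and $a=\eps^{-1/3}$ if $j=2$. In both cases $y^{(1)}/a\to0$ in probability. By Lemmas~\ref{lem:zeta} and~\ref{lem:p},
$$c_{s,j}(\eps/a)^\alpha\sim\lambda p,\qquad\text{where }\lambda=1\text{ if }j=1\text{ and }\lambda=c_{s,2}/s\text{ if }j=2 .$$
By \eqref{trunc}, \eqref{zeta} and Lemmas~\ref{lem:zeta} and~\ref{lem:products}, for every $\delta>0$,
$$\P(\|y^{(2)}\|>\delta a)\le\sum_k\E\psi\Big(\frac{\eps\|E_k\|\|\zeta\|}{\delta a}\Big)\le C\delta^{-\alpha}p\sum_k\E\|E_k\|^\alpha\longrightarrow0 .$$

The terms of $y^{(3)}$ are independent and symmetric. For $\theta\in\R^J$ put $f_\eps(\theta):=p^{-1}\E(1-\cos\langle\theta,\xi_J/a\rangle)$. Since $1-\cos t\le2\psi(t)$, we have $0\le f_\eps(\theta)\le C\|\theta\|^\alpha$. Fix $\delta>0$. By Lemma~\ref{lem:p}, the event $\|P_{JJ}\|>\delta$ has probability $o(p)$. Outside it, \eqref{zeta} and the inequality $|\cos t-\cos t'|\le\frac12|t-t'||t+t'|$ give
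$$\big|\cos\langle\theta,\xi_J/a\rangle-\cos\langle\theta,\eps\zeta/a\rangle\big|\le2\psi\big(\sqrt\delta\,\eps\|\theta\|\|\zeta\|/a\big).$$
The right side has mean at most $C\delta^{\alpha/2}p\|\theta\|^\alpha$. Letting $\eps\to0$ and then $\delta\to0$, we see from Lemma~\ref{lem:zeta} that $f_\eps(\theta)\to\lambda\|\theta\|^\alpha$ uniformly on bounded sets. By dominated convergence for the resulting Riemann sums,
$$\E\cos\langle\theta,y^{(3)}/a\rangle=\prod_{k\ge0}\Big(1-pf_\eps\big((1-p)^k\theta\big)\Big)\longrightarrow\exp\Big(-\lambda\|\theta\|^\alpha\int_0^\infty\exp(-\alpha t)\,dt\Big).$$
The limit is $\exp(-\lambda\|\theta\|^\alpha/\alpha)$, which proves (a) and (b).

(c). By the eigenvalue density in (F2), the smallest eigenvalue of $W_0$ lies in $[\eps^2,2\eps^2]$ with probability at least $c\eps^{j+1}$. On this event $\tr B\le\|\Gamma\|_F^2$ and $\|W_0^{-1}g\|\ge|\langle g,w\rangle|/(2\eps^2)$, where $w$ is a corresponding unit eigenvector. Given $W_0$ and $g$, the vector $\zeta$ has law $N(0,\|W_0^{-1}g\|^2\Id)$. So with conditional probability at least $c$,
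$$\|\xi_J\|\ge\frac{\eps\|\zeta\|}{1+\tr B}>\frac c\eps .$$
Since $p\le C\eps^2$, Lemma~\ref{lem:series}(d) gives $N(c/\eps)\ge c\eps^{j-1}$. Lemma~\ref{lem:series}(a) turns this into the stated lower bound.

For the median, take $1\le q\le2$ with $q<\alpha$, so that $\E\|\zeta\|^q<\infty$. By \eqref{trunc} and $\psi(t)\le t^q$,
$$\P(\|y^{(2)}+y^{(3)}\|>U)\le\frac{\eps^q\E\|\zeta\|^q}{U^q}\sum_{k\ge0}(1-p)^{kq/2}\le C(q)\,\eps^{q-2}U^{-q}.$$
Together with $\E\|y^{(1)}\|^2\le C$, this gives $M\le C(q)\,\kappa^{(2-q)/q}$. We may take $q=2$ if $j\ge4$, and $q$ arbitrarily close to $2$ if $j=3$. Theorem~\ref{thm:examples} is proved. \qed

\medskip
{\bfseries Proof of Corollary~\ref{cor:sharp}.}
Let $j\le2$, let $Y$ be the limit in Theorem~\ref{thm:examples}, and let $M_Y$ be the median of $\|Y\|$. The distribution function of $\|Y\|$ is continuous and strictly increasing, so $\P(\|y\|>uM)\to\P(\|Y\|>uM_Y)$. For $j=1$ the function $t\mapsto\P(\|Y\|>1/t)=\P(|\gamma_0|<t\|\gamma\|)$ is concave and vanishes at $0$. Hence the limit is at least $1/(2u)$. For $j=2$ it is at least $cu^{-3/2}$, since $Y$ is $3/2$-stable.

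Let $j\ge3$, and suppose that \eqref{upper} holds with an exponent $\beta>0$. By Theorem~\ref{thm:examples}(c), $\kappa^{1-j}=O(\kappa^{-\beta(1-\delta)})$ for every $\delta>0$. So $\beta\le j-1=\alpha_j$. \qed

\subsection{Proof of Proposition~\ref{prop:rows}, row blocks}
Write $A=A_\kappa$. Deleting columns cannot increase $A_IA_I^T$, so $\|A_I^\dagger\|\le\Delta$ for all blocks $I$, with $\Delta$ independent of $\kappa$. Formula \eqref{finite} holds with $P=A_I^\dagger A_I$ and $\xi=A_I^\dagger e_I$.

We claim that $\E\xi=0$. The sum $\sum_I\det(A_IA_I^T)$ is a polynomial in the entries of $A^TA$. Replacing $A$ by $A+tev^T$ changes $A^TA$ by $t^2vv^T$, so the derivative of this sum at $t=0$ vanishes. That derivative equals $2\sum_I\det(A_IA_I^T)\langle v,A_I^\dagger e_I\rangle$, and $v$ is arbitrary.

The terms $L_{i-1}\xi_i$ are therefore orthogonal in $L^2$. Since $\xi_i=P_i\xi_i$ and $\|\xi_i\|\le\Delta$,
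$$\sum_i\E\|L_{i-1}\xi_i\|^2\le\Delta^2\sum_i\E\|L_{i-1}P_i\|_F^2=\Delta^2\sum_i\E\big(\|L_{i-1}\|_F^2-\|L_i\|_F^2\big)\le n\Delta^2 .$$
The first term of \eqref{finite} tends to zero in $L^2$ because $\E P$ is positive definite. \qed

\section{Conclusions and future directions}\label{sec:concl}
The smoothing effect observed in \cite{RN} holds on every inconsistent system of full column rank with $s<n$, in the following form: the limiting error, measured in units of its median, has at most a Cauchy tail. For $n\ge s+2$ no lighter tail can be guaranteed without information on the spectrum. A bound on $\sigma_{s+1}/\sigma_{s+j}$ improves the exponent to $\alpha_j$, and no further when $n>s+j$.

Several questions remain. Our constants $C_j$ are large, and we have not tried to optimize them. For $j=3$ we proved that the exponent is optimal, but a logarithmic improvement of \eqref{upper} is not excluded. Our theorems concern the limit $k\to\infty$, and the tails in the transient phase may be different. Finally, we do not know whether some other sketch distribution, chosen independently of the system and converging as fast as BGK, has a lighter worst-case tail.

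\end{document}
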